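# Computing the Worst-Case Divergence between Decomposable Model Structures

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing methods compute the divergence between two decomposable models whose parameters are known. We ask what the two graphs alone determine: if the data follow one chordal graph and we fit another, how large can the divergence be? We show that the answer is given by a linear program that can be solved in polynomial time, whatever the treewidth of the graphs or of their union. Its value bounds the Kullback-Leibler divergence, every Rényi divergence of higher order, and the per-observation log-likelihood gap on every data set. The bound is attained for infinitely many alphabet sizes. For arbitrary alphabets and bounded treewidth, it is tight to within a constant per variable, and an error of this order is unavoidable unless P = NP. If the fitted model may be any Bayesian network, the corresponding problem is undecidable.

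## 1 Introduction

A graphical model is often fitted with a structure other than the true one, because the structure was learned from data or simplified to make inference cheaper. Lee et al. (2023a) measure the resulting discrepancy by computing the αβ-divergence between two decomposable models (DMs), and use it to choose between candidate structures. Later work treats marginal divergences (Lee et al. 2023b) and approximation in other models (Feng and Fu 2025; Bhattacharyya et al. 2026). All of these methods need the parameters of both distributions. However, a structure may have to be chosen before the parameters are known, or kept while they drift.

Guarantees that hold for all parameters have been studied for a single model. Ay (2002) posed the problem of maximizing the divergence from an exponential family. Upper bounds are known for independence models (Ay and Knauf 2006) and hierarchical models (Matúš 2009), and algebraic algorithms can solve small instances (Rauh 2011; Alexandr and Hoşten 2023). In this line of work the true distribution is arbitrary, so the bounds cannot reflect how well one structure suits another.

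We therefore study the following quantity, which to our knowledge has not been considered before.

**Definition 1 (structural divergence).** Let $\mathcal M(G)$ be the set of DMs on a chordal graph $G$, and let $D_\alpha$ be the Rényi divergence of order $\alpha$. For chordal graphs $G$ and $G'$ on the same variables,
$$\Delta_\alpha(G\|G')=\sup_{P\in\mathcal M(G)}\ \inf_{Q\in\mathcal M(G')}D_\alpha(P\|Q).$$

This is a non-convex optimization over distributions with exponentially many states. We show that one small linear program determines it for all $\alpha\in[1,\infty]$, exactly for suitable alphabets and up to an explicit error for all others. We also show that the result fails if $\alpha<1$ or if either model is not decomposable.

All proofs are given in the appendix.

## 2 Background and Notation

There are $n$ variables $X_v$, $v\in V$, and $X_v$ takes $q_v\ge2$ values. Logarithms are natural unless stated otherwise. We write $h_v=\log q_v$ and $h(U)=\sum_{v\in U}h_v$. The variables have a *common alphabet* if all $q_v$ equal the same $q$. Entropy under a distribution $R$ is written $H_R(\cdot)$, and $H(R)=H_R(X_V)$.

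### 2.1 Decomposable Models (DMs)

A chordal graph $G$ has a *perfect ordering*, in which the earlier neighbours $\mathrm{pa}(v)$ of each vertex form a clique. Let $\mathrm{fa}(v)=\mathrm{pa}(v)\cup\{v\}$, and let $\mathcal C(G)$ be the set of maximal cliques. Each maximal clique equals $\mathrm{fa}(v)$ for its last vertex $v$, so there are at most $n$ of them. Throughout, $C$ ranges over $\mathcal C(G)$, $T$ ranges over $\mathcal C(G')$, and $\omega$ is the larger of the two treewidths.

The set $\mathcal M(G)$ consists of all products $\prod_vP(x_v\mid x_{\mathrm{pa}(v)})$ of conditional probability tables, with zeros allowed. We use two standard facts (Lauritzen 1996). First, $\mathcal M(G)$ is compact, and its members are exactly the distributions that factor into nonnegative functions on the cliques of $G$. Second, the maximum likelihood fit to any distribution $R$ is $R^G=\prod_vR(x_v\mid x_{\mathrm{pa}(v)})$. It has the same clique marginals as $R$, and
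$$H^G(R):=\sum_vH_R(X_v\mid X_{\mathrm{pa}(v)})=H(R^G)=\min_{P\in\mathcal M(G)}\mathbb E_R[-\log P].\tag{1}$$

### 2.2 Divergences

The Rényi divergence is
$$D_\alpha(P\|Q)=\frac1{\alpha-1}\log\sum_xP(x)^\alpha Q(x)^{1-\alpha}.$$
Its limit $D_1$ is the Kullback-Leibler (KL) divergence, and $D_\infty=\log\max_{x:P(x)>0}P(x)/Q(x)$. It is nondecreasing in $\alpha$ (van Erven and Harremoës 2014).

The αβ-divergence with $\beta=1-\alpha$ equals $(e^{(\alpha-1)D_\alpha}-1)/(\alpha(\alpha-1))$, an increasing function of $D_\alpha$. Our results therefore transfer to these divergences for $\alpha\ge1$, including the chi-squared divergence. By Equation 1,
$$\min_{Q\in\mathcal M(G')}D_1(P\|Q)=H^{G'}(P)-H(P).\tag{2}$$

## 3 Structural Divergence between DMs

We first introduce a related quantity that assumes nothing about the data.

**Definition 2 (likelihood gap).** $\Gamma(G\|G')=\max_R\,[H^{G'}(R)-H^G(R)]$, where $R$ ranges over all distributions.

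By Equation 1, $\Gamma$ is the smallest number such that, on every data set of any size $N$, the maximized log-likelihood of $G$ exceeds that of $G'$ by at most $N\Gamma$. Both $\Delta_\alpha$ and $\Gamma$ will be described by the following linear program.

**Definition 3 (clique program).** $\Lambda(G\|G')$ is the maximum of $\sum_Cy_C$ over all $y\ge0$ satisfying
$$\sum_{C\subseteq U}y_C\le h(U\setminus T)\qquad\text{for all }U\subseteq V\text{ and }T\in\mathcal C(G').\tag{3}$$
Its value when every $h_v$ is replaced by 1 is denoted $\lambda(G\|G')$.

Thus $\lambda$ is a rational number that depends only on the graphs, and $\Lambda=\lambda\log q$ for a common alphabet. We omit the graphs from the notation when they are clear.

One can read $y_C$ as the entropy removed by placing parity checks on the clique $C$. Equation 3 asks that the checks remain solvable after the variables of any one clique of $G'$ have been fixed. A model on $G'$ then sees only uniform marginals and misses every check. Our main result is that no other form of dependence can do more harm.

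**Theorem 1.** *For all chordal graphs, all alphabets and all $\alpha\in[1,\infty]$,*
$$\Delta_1\le\Delta_\alpha\le\Gamma\le\Lambda.$$
*Moreover, for every $P\in\mathcal M(G)$ there is a $Q\in\mathcal M(G')$ with $P(x)\le e^{\Lambda}Q(x)$ for all $x$.*

For suitable alphabets, all of these quantities coincide.

**Theorem 2.** *For each pair of chordal graphs there is an integer $m\ge1$ with the following property. If the common alphabet has size $q=p^m$ for a prime power $p>n$, then*
$$\Delta_\alpha=\Gamma=\lambda\log q\qquad\text{for all }\alpha\in[1,\infty].$$
*As $q\to\infty$ through all integers, these quantities equal $\lambda\log q-o(1)$.*

In particular, approximating $P$ pointwise costs no more, in the worst case, than approximating it in KL divergence. Since $\Gamma$ satisfies the triangle inequality by its definition, so does $\lambda$.

The program also remains informative when the alphabets are unequal or small.

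**Theorem 3.** *(a) For arbitrary alphabets, $\Delta_1\ge\Lambda-n\log(9(\omega+2))$.*

*(b) For every common alphabet, including the binary one, $\Delta_1\ge\Lambda/(4\omega+1)$.*

The next two remarks show that the hypotheses on $\alpha$ and $G$ are needed. The hypothesis on the fitted model is discussed in Section 5.

**Remark 1.** Theorem 2 fails for every $\alpha\in(0,1)$. If $G$ is a star and $G'$ has no edges, then $\lambda=n-1$, but $\Delta_\alpha\le\frac{\alpha}{1-\alpha}\log q$.

**Remark 2.** Theorem 1 fails if the true distribution is a Markov network on a non-chordal graph. If $G$ is a 4-cycle and $G'$ is obtained by deleting one edge, the clique program gives $\log q$, but the KL divergence can reach $2\log q-O(1)$.

## 4 Computing $\Lambda$ between DMs

### 4.1 General Chordal Graphs

Equation 3 has exponentially many constraints. For each $T$, they can be replaced by one transportation problem.

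**Theorem 4.** *$\Lambda$ is the maximum of $\sum_Cy_C$ over nonnegative variables $y_C$ and $z^T_{C,v}$, with $v\in C\setminus T$, subject to*
$$\sum_{v\in C\setminus T}z^T_{C,v}=y_C\quad\text{for all }C,T,\qquad\quad\sum_{C\ni v}z^T_{C,v}\le h_v\quad\text{for all }T\text{ and }v\notin T.$$

### 4.2 Forests

For forests the answer has a direct combinatorial meaning. Give every edge of $G$ capacity 1. For each edge of $G'$ whose endpoints are connected in $G$, allow flow along the path of $G$ that joins them. Let $\varphi$ be the largest total fractional flow.

**Theorem 5.** *If $G$ and $G'$ are forests, then $\lambda=|E(G)|-\varphi$.*

An edge of $G'$ can therefore help even when it is absent from $G$. The value need not be an integer. For example, if $G$ has edges $12,13,14,25$ and $G'$ has edges $23,34,45$, then $\varphi=3/2$ and $\lambda=5/2$.

## 5 Computational Complexity

The program in Theorem 4 has $O(n^2(\omega+1))$ variables and constraints, so $\lambda$ can be computed exactly in time polynomial in $n$. The value $\Lambda$ is monotone and homogeneous in $(h_v)$. Hence rational approximations of the $h_v$ give $\Lambda$ with the same relative error. We never triangulate $G\cup G'$, which is the step that can make the method of Lee et al. (2023a) exponential even for two trees.

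For bounded treewidth, Theorems 1 and 3 determine $\Delta_1$ to within $O(n)$. This order cannot be improved in polynomial time unless P = NP.

**Theorem 6.** *There is a constant $c>0$ such that approximating $\Delta_1$ to additive error $cn$ is NP-hard for binary variables. This holds even when $G$ has treewidth 2 and the edges of $G'$ form a matching.*

One might hope for a similar formula when the fitted model is a Bayesian network. For a directed acyclic graph $\mathcal D$ on $q$-ary variables, let
$$\kappa(\mathcal D)=\limsup_{q\to\infty}\frac1{\log q}\max_P\min_QD_1(P\|Q),$$
where $Q$ ranges over the Bayesian networks on $\mathcal D$. Here $P$ is arbitrary, that is, a DM on the complete graph.

**Theorem 7.** *No algorithm decides, given $\mathcal D$ and an integer $k$, whether $\kappa(\mathcal D)=k$.*

The proof is a reduction from the recognition of almost entropic matroids, which Yashfe (2025) proved undecidable. The link between divergence maximization and matroid representation is due to Matúš (2009).

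## 6 Comparison with Existing Bounds

The closest earlier result is that of Matúš (2009). It bounds the KL divergence of an arbitrary distribution from a hierarchical model with generating sets $T$ by $\min_Th(V\setminus T)$, extending the bound of Ay and Knauf (2006). This is exactly $\Lambda$ when $G$ is complete. For decomposable fitted models, Theorem 1 therefore contains that bound and sharpens it by using $G$. For two trees that differ by exchanging one edge, the earlier bound is $(n-2)\log q$, while $\Lambda=\log q$.

Other comparisons of two structures answer different questions. Santhanam and Wainwright (2012) and Jog and Loh (2015) bound from below the separation between Ising or Gaussian models, in terms of their interaction strengths. Strappa and Bromberg (2019) compare independence structures by a combinatorial metric.

Our proofs borrow two techniques. The upper bound compares a distribution with a conditionally independent extension of its marginals, as in Zhang and Yeung (1998). The lower bounds adapt the algebraic and random coding arguments for multicast networks (Ahlswede et al. 2000; Koetter and Médard 2003; Avestimehr, Diggavi and Tse 2011).

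## 7 Case Study in Model Selection

Suppose the data follow a star $G$ with centre 0 and leaves $1,\dots,20$, and the parameters are unknown. We must choose one of three spanning trees:

- $G_1$ is the path $0,1,\dots,20$.
- $G_2$ joins leaves $1,\dots,9$ to the centre and the other leaves to leaf 1.
- $G_3$ is the star centred at leaf 1.

| Candidate | Edges shared with $G$ | Bound of Matúš | $\varphi$ | $\lambda$ |
|---|---|---|---|---|
| $G_1$ | 1 | 19 | 10 | **10** |
| $G_2$ | 9 | 19 | 9 | 11 |
| $G_3$ | 1 | 19 | 1 | 19 |

*Table 1: The three candidates. Divergences are in units of $\log q$.*

In this example the values $\lambda\log q$ are attained for every $q\ge2$. Let some of the leaves copy the centre, and let the centre and the remaining leaves be independent and uniform. The copying leaves are the even ones for $G_1$, leaves $10,\dots,20$ for $G_2$, and leaves $2,\dots,20$ for $G_3$.

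Counting shared edges would select $G_2$ and would not distinguish $G_1$ from $G_3$. The earlier bound distinguishes none of them. In fact $G_1$ is the safest choice, and its worst-case loss is about half that of $G_3$.

## 8 Conclusion

We have shown that the worst-case cost of replacing one decomposable structure by another is governed by a linear program of polynomial size. The same value describes the KL divergence, the higher Rényi divergences and the likelihood gap.

We have not determined $\Delta_\alpha$ for $\alpha<1$. This range includes the Hellinger distance, and by Remark 1 it needs a different formula. It also remains open whether the dominating model in Theorem 1 can be found efficiently, and whether the factor in Theorem 3(b) can be made independent of treewidth.

## A Proof of Theorem 1

Fix a perfect ordering of $G$, and write $U_{<v}$ for the elements of $U$ that precede $v$.

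**The inequality $\Gamma\le\Lambda$.** Let $R$ be any distribution and let $Q=R^{G'}$. We expand the entropy of $Q$ in the ordering of $G$, rather than that of $G'$. Define
$$y_v=\max\bigl\{0,\ H_Q(X_v\mid X_{V_{<v}})-H_R(X_v\mid X_{\mathrm{pa}(v)})\bigr\}.$$
By the chain rule and Equation 1, $\sum_vy_v\ge H^{G'}(R)-H^G(R)$. We claim that
$$\sum_{v:\ \mathrm{fa}(v)\subseteq U}y_v\le h(U\setminus T)\qquad\text{for all }U,T.\tag{4}$$

Fix $U$ and $T$, and put $S=U\cap T$. For $v\in U$, let
$$a_v=\begin{cases}H_R(X_v\mid X_{S_{<v}})&v\in S,\\ h_v&v\notin S,\end{cases}\qquad\qquad b_v=H_R(X_v\mid X_{U_{<v}}).$$
Since conditioning does not increase entropy, we have:

1. $a_v\ge b_v$, because $S\subseteq U$.
2. $a_v\ge H_Q(X_v\mid X_{V_{<v}})$, because $Q$ and $R$ have the same marginal on $S\subseteq T$.
3. $b_v\le H_R(X_v\mid X_{\mathrm{pa}(v)})$ whenever $\mathrm{fa}(v)\subseteq U$.

Hence $y_v\le a_v-b_v$ whenever $\mathrm{fa}(v)\subseteq U$. The differences $a_v-b_v$ for the other vertices of $U$ are nonnegative, so
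$$\sum_{v:\ \mathrm{fa}(v)\subseteq U}y_v\le\sum_{v\in U}(a_v-b_v)=h(U\setminus T)+H_R(X_S)-H_R(X_U)\le h(U\setminus T).$$
This proves Equation 4.

Now assign each $v$ to a maximal clique containing $\mathrm{fa}(v)$, and let $y_C$ be the sum of $y_v$ over the vertices assigned to $C$. Equation 4 implies Equation 3. Therefore $H^{G'}(R)-H^G(R)\le\sum_Cy_C\le\Lambda$.

**Pointwise domination.** Fix $P\in\mathcal M(G)$. Let $\theta$ range over the convex set of strictly positive conditional probability tables for $G'$, and let $Q_\theta$ be their product. Let $R$ range over the compact convex set of distributions on the support of $P$. The function
$$F(R,\theta)=\mathbb E_R[\log P-\log Q_\theta]$$
is continuous, linear in $R$ and convex in $\theta$. By the minimax theorem (Sion 1958),
$$\inf_\theta D_\infty(P\|Q_\theta)=\inf_\theta\max_RF=\sup_R\inf_\theta F=\sup_R\bigl[\mathbb E_R\log P+H^{G'}(R)\bigr].$$
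The last step uses Equation 1. Restricting to positive tables does not change the infimum there, since each table can be mixed with an arbitrarily small amount of the uniform table.

Equation 1 also gives $\mathbb E_R\log P\le-H^G(R)$, so the right-hand side is at most $\Gamma$. There are thus models $Q_j\in\mathcal M(G')$ with $P\le e^{\Gamma+1/j}Q_j$. By compactness, a subsequence converges to some $Q\in\mathcal M(G')$ with $P\le e^\Gamma Q$. Hence $\Delta_\infty\le\Gamma$, and monotonicity in $\alpha$ gives the remaining inequalities. ∎

## B Proof of Theorem 2

Take a rational optimal solution $y$ of the clique program with all $h_v=1$. Choose $m$ so that every $my_C$ is an integer. We may assume $\lambda>0$, since otherwise Theorem 1 suffices.

Identify each alphabet with $\mathbb F_p^m$. Form a matrix $M$ with $m$ columns for each vertex and $my_C$ rows for each clique $C$. A row belonging to $C$ has indeterminates in the columns of the vertices of $C$ and zeros elsewhere. All the indeterminates are distinct.

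Fix $T$. Take any set of rows, and let $U$ be the union of their cliques. By Equation 3, there are at most $m|U\setminus T|$ rows in the set. This is exactly the number of columns outside $T$ in which one of these rows has an indeterminate. By Hall's theorem, all the rows of $M$ can be matched to distinct columns outside $T$ in which they have indeterminates. The corresponding minor is a nonzero polynomial of degree at most 1 in each indeterminate.

The product of these minors over all $T$ is nonzero and has degree at most $n<p$ in each indeterminate. It is therefore nonzero at some point over $\mathbb F_p$. Substitute this point into $M$. For every $T$, the columns outside $T$ now have full row rank $m\lambda$.

Let $P$ be uniform on $\{x:Mx=0\}$. Each equation involves a single clique of $G$, so $P\in\mathcal M(G)$. Also $H(P)=(n-\lambda)\log q$. Every value of $x_T$ extends to the same number of solutions, so $P$ is uniform on every clique of $G'$. Hence $H^{G'}(P)=n\log q$, and Equation 2 gives $\Delta_1\ge\lambda\log q$. Theorem 1 gives equality throughout.

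For a general large $q$, let $p$ be the largest prime with $p^m\le q$, and use the same distribution on $p^m$ of the symbols. The entropies in Equation 2 are unchanged, so $\Delta_1\ge\lambda\log p^m$. By the prime number theorem $p/q^{1/m}\to1$, so $\log p^m=\log q-o(1)$. ∎

## C Proof of Theorem 3

**Moving the solution to the vertices.** We first find numbers $0\le y_v\le h_v$ that satisfy Equation 4 and sum to $\Lambda$. Start from an optimal solution of the clique program. Put each $y_C$ on the last vertex of $C$, and zero on the other vertices. Equation 4 then holds.

Process the vertices from last to first. Suppose $y_v>h_v$. Then $\mathrm{pa}(v)\ne\emptyset$, since otherwise Equation 4 would fail for $U=\{v\}$. Let $u$ be the last vertex of $\mathrm{pa}(v)$, so that $\mathrm{pa}(v)\subseteq\mathrm{fa}(u)$. Move the excess $y_v-h_v$ from $v$ to $u$.

Let $L(U)$ be the left-hand side of Equation 4 before the move. It increases only if $\mathrm{fa}(u)\subseteq U$ and $v\notin U$. In that case, the constraint for $U\cup\{v\}$ gives
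$$L(U)+y_v\le h(U\setminus T)+h_v,$$
so the constraint for $U$ survives the move. At the end, every $y_v$ is at most $h_v$.

**Part (a).** Put $s=1/(\omega+2)$, $\varepsilon=s/e$, and
$$k_v=\min\{q_v,\ \lceil q_ve^{-y_v}/\varepsilon\rceil\}.$$
Independently for each $v$ and each value of $x_{\mathrm{pa}(v)}$, choose a uniformly random set of $k_v$ symbols. Let $P(\cdot\mid x_{\mathrm{pa}(v)})$ be uniform on that set. This defines a random $P\in\mathcal M(G)$. Since $q_ve^{-y_v}\ge1$,
$$H(P)=\sum_v\log k_v\le h(V)-\Lambda+n\log(1+1/\varepsilon).\tag{5}$$

We next bound the collision probability on a clique $T$. Given $P$, draw $X$ and $X'$ independently from it, and let $I_v$ indicate that $X_v=X'_v$. Average over the tables and condition on all earlier coordinates. Then $I_v=1$ with probability $1/k_v$ if the two draws agree on $\mathrm{pa}(v)$, and with probability $1/q_v$ otherwise. The vector $(I_v)$ therefore has the same law as the one defined by
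$$I_v=B_v\vee\Bigl(F_v\wedge\bigwedge_{u\in\mathrm{pa}(v)}I_u\Bigr),$$
where all $B_v$ and $F_v$ are independent bits with
$$\Pr[B_v=1]=\frac1{q_v},\qquad\Pr[F_v=1]=\frac{1/k_v-1/q_v}{1-1/q_v}\le\frac{\varepsilon e^{y_v}}{q_v}.$$
For the last inequality, note that the probability is zero if $k_v=q_v$. Otherwise it is at most $1/k_v$, and $k_v\ge q_ve^{-y_v}/\varepsilon$.

For $A\subseteq V$, let $N(A)=T\cup\bigcup_{v\in A}\mathrm{pa}(v)$, and call $A$ *rooted* if $A\subseteq N(A)$. Suppose $I_v=1$ throughout $T$. Starting from $A=\emptyset$, scan the vertices from last to first, and add $v$ to $A$ if $v\in N(A)$ and $B_v=0$. By induction, $I_v=1$ on $N(A)$. The scan ends with a rooted set $A$ such that $F_v=1$ on $A$ and $B_v=1$ on $N(A)\setminus A$. A union bound gives
$$\Pr[X_T=X'_T]\le\sum_{A\text{ rooted}}\varepsilon^{|A|}\exp\Bigl(\sum_{v\in A}y_v-h(N(A))\Bigr)\le e^{-h(T)}\sum_{A\text{ rooted}}\varepsilon^{|A|}.$$
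The second inequality is Equation 4 with $U=N(A)$.

To bound the last sum, run the same scan but add each eligible vertex independently with probability $s$. We have $|N(A)|\le\omega+1+\omega|A|$ and $(1-s)^{\omega+1}\ge1/e$. So a given rooted set $A$ is produced with probability
$$s^{|A|}(1-s)^{|N(A)\setminus A|}\ge\varepsilon^{|A|}/e.$$
These probabilities sum to 1. Hence $\sum_A\varepsilon^{|A|}\le e$ and $\Pr[X_T=X'_T]\le e^{1-h(T)}$.

Two applications of Jensen's inequality now give
$$\mathbb E\,H_P(X_T)\ge\mathbb E\Bigl[-\log\sum_{x_T}P(x_T)^2\Bigr]\ge-\log\Pr[X_T=X'_T]\ge h(T)-1.$$
Let $\mathrm{pa}'(v)$ refer to a perfect ordering of $G'$, and choose $T\supseteq\mathrm{pa}'(v)\cup\{v\}$. Then
$$H_P(X_T)\le H_P(X_v\mid X_{\mathrm{pa}'(v)})+h(T)-h_v,$$
so $\mathbb E\,H_P(X_v\mid X_{\mathrm{pa}'(v)})\ge h_v-1$. Summing over $v$ shows that some choice of tables has $H^{G'}(P)\ge h(V)-n$. By Equations 2 and 5,
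$$\Delta_1\ge\Lambda-n\log\bigl(e+e^2(\omega+2)\bigr)\ge\Lambda-n\log(9(\omega+2)).$$

**Part (b).** Let $W$ be the set of vertices $v$ for which $\mathrm{fa}(v)$ is not a clique of $G'$. If $v\notin W$, then Equation 4 with $U=\mathrm{fa}(v)\subseteq T$ forces $y_v=0$. Hence $\Lambda\le|W|\log q$.

Every $k$-vertex subgraph of $G\cup G'$ has at most $2\omega k$ edges, and so has a vertex of degree at most $4\omega$. The union is therefore $(4\omega+1)$-colourable. Choose $A\subseteq W$ that is independent in $G\cup G'$ and has $|A|\ge|W|/(4\omega+1)$.

Let the variables outside $A$ be independent and uniform on $\mathbb Z_q$, and set $X_v=\sum_{u\in\mathrm{pa}(v)}X_u$ for $v\in A$. This defines $P\in\mathcal M(G)$ with $H(P)=(n-|A|)\log q$. A clique $T$ contains at most one $v\in A$. If it contains one, then some parent of $v$ lies outside both $T$ and $A$. So $X_T$ is uniform in every case, and Equation 2 gives $\Delta_1\ge|A|\log q$. ∎

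## D Proof of Remarks 1 and 2

For Remark 1, Theorem 5 gives $\lambda=n-1$. Given $P\in\mathcal M(G)$, let $Q$ be $P$ conditioned on the most likely value of the centre. This value has probability $\pi\ge1/q$. Then $Q$ is a product distribution, and $\sum_xP(x)^\alpha Q(x)^{1-\alpha}=\pi^\alpha$. Hence
$$D_\alpha(P\|Q)=\frac\alpha{1-\alpha}\log\frac1\pi\le\frac\alpha{1-\alpha}\log q.$$

For Remark 2, let $G'$ be the path $1,2,3,4$ and let $G$ also contain the edge $14$. Equation 3 forces $y=0$ on the three shared edges, and the largest feasible value on the fourth is $\log q$.

Let $k=\lceil q/2\rceil$. Take $x_1,x_3\in\{1,\dots,k\}$, $x_2\in\{2,\dots,2k\}$ and $x_4\in\{1-k,\dots,k-1\}$, and give any unused symbols probability zero. Define
$$P_t(x)\propto\exp\bigl(-t[(x_2-x_1-x_3)^2+(x_4-x_1+x_3)^2]\bigr).$$
The terms in $x_1x_3$ cancel, so $P_t$ factors over the 4-cycle. As $t\to\infty$, it converges to the uniform distribution $P$ on the $k^2$ points at which both squares vanish. Any two consecutive variables determine such a point. Thus
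$$H^{G'}(P)-H(P)=6\log k-H_P(X_2)-H_P(X_3)-2\log k\ge2\log k-\log2.$$
The claim follows from Equation 2 and the continuity of entropy. ∎

## E Proof of Theorem 4

Fix $y\ge0$ and $T$. Equation 3 holds for every $U$ if and only if every family $\mathcal F\subseteq\mathcal C(G)$ satisfies
$$\sum_{C\in\mathcal F}y_C\le h\Bigl(\bigcup_{C\in\mathcal F}C\setminus T\Bigr).$$
In one direction, take $U$ to be the union of $\mathcal F$. In the other, take $\mathcal F$ to be the cliques contained in $U$.

Consider a network in which each clique $C$ has supply $y_C$, each vertex $v\notin T$ can absorb $h_v$, and $C$ can send any amount to the vertices of $C\setminus T$. By the max-flow min-cut theorem, the displayed inequalities hold exactly when all supplies can be delivered. Such a delivery is a feasible choice of the variables $z^T_{C,v}$. ∎

## F Proof of Theorem 5

Set all $h_v=1$. The maximal cliques of $G$ are its edges and its isolated vertices. Let $\Pi$ be the set of paths in $G$ that join the endpoints of an edge of $G'$, and let $|\pi|$ be the number of edges of a path $\pi$. Equation 3 implies:

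1. $y_{\{v\}}=0$ for each isolated vertex, by taking $U=\{v\}$ and $T\ni v$.
2. $y_e\le1$ for each edge, by taking $U=e$ and a clique $T$ that meets $e$.
3. $\sum_{e\in\pi}y_e\le|\pi|-1$ for each $\pi\in\Pi$, by taking $U$ to be its vertices and $T$ its endpoints.

Conversely, suppose these conditions hold, and fix $U$ and $T$. A component $K$ of the subgraph of $G$ induced by $U$ has $|K|-1$ edges, so their total weight is at most $|K|-1$. If $K$ contains two vertices of $T$, then it contains a path of $\Pi$, and the total is at most $|K|-2$. In every case the total is at most $|K\setminus T|$. Summing over components gives Equation 3.

Substituting $\ell_e=1-y_e$, we obtain
$$\lambda=|E(G)|-\min\Bigl\{\sum_e\ell_e:\ 0\le\ell_e\le1,\ \ \sum_{e\in\pi}\ell_e\ge1\text{ for all }\pi\in\Pi\Bigr\}.$$
The bounds $\ell_e\le1$ do not affect the minimum. Without them, this is the dual of the flow program defining $\varphi$. ∎

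## G Proof of Theorem 6

We use the following known result (Petrank 1994; Feige et al. 2002). There are constants $d$ and $\gamma>0$ such that, among graphs of maximum degree at most $d$, it is NP-hard to distinguish those that are 3-colourable from those in which every 3-colouring leaves at least a fraction $\gamma$ of the edges monochromatic.

Let $(W,E)$ be such a graph, without isolated vertices. Introduce bits $Z=(Z_1,Z_2)$, a bit $X_i$ for each $i\in W$, and bits $Y_{e,i},Y_{e,j}$ for each edge $e=ij$. Then $n=2+|W|+2|E|\le6|E|$.

Let $G$ consist of the triangles $\{Z_1,Z_2,X_i\}$ and the edges $\{X_i,Y_{e,i}\}$. Let $G'$ consist of the edges $\{Z_1,Z_2\}$ and $\{Y_{e,i},Y_{e,j}\}$. For $P\in\mathcal M(G)$,
$$H^{G'}(P)-H(P)=(n-2)\log2-\sum_{i\in W}\delta_i-\sum_{e\in E}\delta_e,$$
where the following terms are nonnegative:
$$\delta_i=\log2-H(X_i)+H(X_i\mid Z),$$
$$\delta_e=2\log2-H(Y_{e,i},Y_{e,j})+H(Y_{e,i}\mid X_i)+H(Y_{e,j}\mid X_j).$$

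Identify the three colours with the nonzero linear forms on $\mathbb F_2^2$. Given a proper colouring $(f_i)$, take $Z$ uniform and $Y_{e,i}=X_i=f_i(Z)$. Every $\delta_i$ and $\delta_e$ vanishes, so $\Delta_1=(n-2)\log2$.

Conversely, given any $P\in\mathcal M(G)$, colour $i$ with a nonzero form $f$ that maximizes $|\mathbb E(-1)^{X_i+f(Z)}|$. We claim that every monochromatic edge $e=ij$ has $\delta_i+\delta_j+\delta_e\ge\eta$, for an absolute constant $\eta>0$.

Suppose first that this sum is zero. Then $(Y_{e,i},Y_{e,j})$ is uniform and is a function of $(X_i,X_j)$, which in turn is a function of $Z$. Hence $(X_i,X_j)$ and $Z$ are both uniform. A balanced function of two bits is a nonzero linear form plus a constant, and that form is the unique maximizer above. As $X_i$ and $X_j$ are independent, their forms differ.

The laws of these six bits for which $i$ and $j$ share a maximizer form a compact set. We have just shown that the continuous function $\delta_i+\delta_j+\delta_e$ is positive on it. This proves the claim.

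If every colouring has at least $\gamma|E|$ monochromatic edges, sum the claim over those edges. Each $\delta_i$ is counted at most $d$ times, so
$$\Delta_1\le(n-2)\log2-\frac{\eta\gamma}{6d}\,n.$$
Any positive $c<\eta\gamma/(12d)$ therefore separates the two cases. ∎

## H Proof of Theorem 7

A matroid with ground set $E$ and rank function $\rho$ is *almost entropic* if $\rho$ is a pointwise limit of functions $I\mapsto H(\xi_I)$, where $(\xi_e)_{e\in E}$ are random variables with finitely many values. These limits form a closed convex cone (Zhang and Yeung 1997), so positive rescaling of the entropies does not affect the definition. Yashfe (2025, Theorem 1 in its matroid form) proved that no algorithm decides whether a finite matroid is almost entropic.

We may delete loops, which can be represented by constant variables, and assume $r=\rho(E)\ge1$.

**The network.** We build $\mathcal D$ from *blocks*. A block is a list of vertices together with a set of outside parents. The parents of a vertex are the outside parents of its block and the earlier vertices of that block. Every vertex has a label in $E$, and for a set $S$ of vertices, $\rho(S)$ denotes the rank of its labels.

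The following blocks have no outside parents:

- a block $Z$ of $r$ vertices, labelled by a basis;
- for each $e\in E$, a single vertex $a_e$ labelled $e$;
- for each basis $B$, a block $Y_B$ with a vertex $b_{B,e}$ labelled $e$ for each $e\in B$.

The *test sets* are the sets $a_I=\{a_e:e\in I\}$ for $I\subseteq E$, and the pairs $\{a_e,b_{B,e}\}$. For each test set $S$, add a block $W_S$ with outside parents $S$. It has $r-\rho(S)$ vertices, labelled so that $\rho(S\cup W_S)=r$.

Let $n$ be the total number of vertices. We show that $\kappa(\mathcal D)=n-r$ if and only if the matroid is almost entropic.

Identify vertices with their variables, and measure entropy and divergence in base $q$. The best Bayesian network on $\mathcal D$ uses the conditional probabilities of $P$. By the chain rule within each block,
$$\min_QD_1(P\|Q)=\sum_{\text{blocks }K\ne Z}H(K\mid\text{outside parents of }K)-H(X_V\mid Z).\tag{6}$$
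Each summand is at most $|K|$, so the right-hand side is at most $n-r$.

**Suppose $\kappa(\mathcal D)=n-r$.** For any $\eta>0$, choose $q$ and $P$ for which Equation 6 is at least $n-r-\eta$. Then each summand is at least $|K|-\eta$, and $H(X_V)\le r+\eta$. Every test set therefore satisfies
$$H(S)\le H(X_V)-H(W_S\mid S)\le\rho(S)+2\eta.$$
Since $H(a_e)\ge1-\eta$, this gives $H(b_{B,e}\mid a_e)\le3\eta$. For every basis $B$, it follows that
$$H(a_B)\ge H(Y_B)-3r\eta\ge r-(3r+1)\eta.$$
Given $I\subseteq E$, choose a basis $B$ with $|B\cap I|=\rho(I)$. Then $H(a_I)\ge H(a_B)-|B\setminus I|$, so
$$\rho(I)-(3r+1)\eta\le H(a_I)\le\rho(I)+2\eta.$$
As $\eta$ is arbitrary, the matroid is almost entropic.

**Suppose the matroid is almost entropic.** Choose $(\xi_e)$ whose joint entropies in bits are within $\eta$ of $\rho$. Take $N$ independent copies, and put $q=\lceil2^{N(1+2\eta)}\rceil$. By the source coding theorem, each sequence $\xi_e^N$ has a $q$-valued encoding $\zeta_e$ from which it can be recovered with error probability tending to zero. By Fano's inequality, the entropy of $\zeta_I$ differs from that of $\xi_I^N$ by $o(N)$ bits, for every $I$.

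Letting $N\to\infty$ and then $\eta\to0$ gives a sequence of $q$-ary variables $(\zeta_e)$, with $q\to\infty$, whose base-$q$ entropies converge to $\rho$. Give every vertex labelled $e$ the value $\zeta_e$. Each summand of Equation 6 then tends to $|K|$, and $H(X_V\mid Z)$ tends to zero. Hence $\kappa(\mathcal D)=n-r$.

The pair $(\mathcal D,n-r)$ is computable from the matroid, so the problem is undecidable. ∎
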